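# Counting Output Channels for Continuous Prediction of High-Contrast GMsFEM Eigenspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned versions of the Generalized Multiscale Finite Element Method (GMsFEM) map a coefficient to $L$ functions meant to span the first $L$ local Neumann eigenvectors. We ask how many functions a continuous predictor must output to span this eigenspace for every coefficient with a spectral gap. We use linear elements on a quasi-uniform mesh of size $h$, and allow all positive elementwise constant coefficients with $\lambda_{L+1}>R\lambda_L$. Let $L\ge2$ and $R\ge CL^8$, and let the mesh be sufficiently fine. In the plane, the answer equals a topological invariant of configurations of $L$ points in **three**-dimensional space, and it lies between $2L-1$ and $3L-2$. In three dimensions, it has order $L^{1/3}h^{-2}$. With fewer outputs, every continuous predictor misses a direction of the eigenspace completely for some coefficient, however large $R$ is. The results are worst-case statements about the local spectral step.

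## 1 Introduction

GMsFEM builds its coarse space from the lowest eigenvectors of local weighted Neumann problems [Efendiev et al., 2011]. Each isolated high-conductivity inclusion contributes a small eigenvalue, and capturing these modes gives approximation bounds that are robust to the contrast. Rudikov et al. [2025, 2026] replace the eigensolver with a neural network that has $L$ output channels. Theorem 6.1 of the later paper bounds the additional error by the worst local subspace loss.

Can that loss be made small for all coefficients? Eigenvalue crossings make the target discontinuous, so we grant a gap as large as desired. The target subspace is then continuous. A network, however, outputs functions that span a subspace, and a continuous subspace need not have a continuous basis. We therefore ask **how many continuous outputs are needed**.

Redundant outputs are already used in practice [Fanaskov et al., 2025, Yang et al., 2026], and Fanaskov et al. report large gains from them. Obstructions to continuous bases are also known. Auckly and Kuchment [2018] bypass them with extra Wannier functions. The closest work is that of Heightman et al. [2026]. They show that a single continuous output must become orthogonal to a topologically nontrivial ground state somewhere, whereas predicting the whole projector is unobstructed. These results do not determine how complicated the eigenspaces of a diffusion operator can be. For the GMsFEM problem, we know of no earlier bounds beyond $L$ and the number of unknowns.

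Our contributions, for $L\ge2$ and sufficiently fine quasi-uniform meshes, are:

- **Exact planar characterization:** For $R\ge CL^8$, the number of channels is an invariant $\nu(L)$ of point configurations in $\mathbb R^3$, with $2L-1\le\nu(L)\le3L-2$. The third coordinate comes from inclusions that enclose one another.
- **Sharp order in 3D:** Under the same gap, the number has order $L^{1/3}h^{-2}$. Already for $L=2$, it is comparable to the number of boundary nodes of the local domain.
- **Failure below the threshold:** With fewer channels, the subspace loss reaches at least one, and the Poincaré constant of the predicted space exceeds the exact one by a factor of more than $R$.

## 2 Problem Statement and Motivation

Let $\omega=(0,1)^d$, $d\in\{2,3\}$, be a rescaled local domain with a conforming simplicial mesh $\mathcal T^h$. Every element has diameter at most $h$ and contains a ball of radius $\gamma h$. Constants $c,C>0$, and those implicit in $\asymp$, depend only on $\gamma$. Let $\mathcal N$ be the set of nodes and $V^h$ the continuous piecewise linear functions. Throughout, $2\le L<|\mathcal N|$.

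For a positive elementwise constant $\kappa$, put
$$a(v,w)=\int_\omega\kappa\,\nabla v\cdot\nabla w\,dx,\qquad s(v,w)=\int_\omega\kappa\,vw\,dx .$$
The local spectral problem $a(\phi,v)=\lambda\,s(\phi,v)$, $v\in V^h$, has eigenvalues $0=\lambda_1<\lambda_2\le\cdots$ and $s$-orthonormal eigenvectors $\phi_k$. For $R\ge1$, define
$$\mathcal K_R=\{\kappa:\lambda_{L+1}>R\lambda_L\},\qquad W(\kappa)=\operatorname{span}\{\phi_1,\dots,\phi_L\}.$$

A **predictor with $M$ channels** is a continuous map $(\psi_1,\dots,\psi_M):\mathcal K_R\to(V^h)^M$. This includes every deterministic network built from continuous layers. The outputs may be linearly dependent. Their span $\widetilde W$ has the subspace loss of Rudikov et al.,
$$\mathcal L=L-\|Q_W^\top Q_{\widetilde W}\|_F^2=\sum_{k\le L}\operatorname{dist}_s(\phi_k,\widetilde W)^2,$$
where $Q_W,Q_{\widetilde W}$ are $s$-orthonormal bases and $\top$ is the $s$-adjoint. Let $C_P(\widetilde W)$ be the least constant such that $\operatorname{dist}_s(v,\widetilde W)^2\le C_P\,a(v,v)$ on $V^h$. The exact space has $C_P(W)=1/\lambda_{L+1}$.

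To see the difficulty, take two equal, highly conductive inclusions. The eigenvector $\phi_2$ is positive on one and negative on the other. Move the inclusions around each other until they have exchanged places. The gap stays open and $\kappa$ returns to its initial value, but $\phi_2$ has changed sign. One continuous output cannot follow it.

## 3 Preliminaries

The spaces $W(\kappa)$ form a vector bundle $W$ over $\mathcal K_R$. For a real vector bundle $E$, let $\operatorname{gen}E$ be the least number of continuous sections that span every fibre. Equivalently, it is the least $M$ such that $E$ embeds in the trivial bundle $\mathbb R^M$. Pulling back cannot increase it. Set
$$M^*=\operatorname{gen}W .$$

**Lemma 3.1** (dichotomy). *If $M\ge M^*$, some predictor has $\widetilde W=W$ on all of $\mathcal K_R$. If $M<M^*$, then for every predictor there is $\kappa\in\mathcal K_R$ with*
$$\mathcal L\ge1,\qquad C_P(\widetilde W)\ge1/\lambda_L>R\,C_P(W).$$

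*Proof.* The first claim is the definition. For the second, the $s$-orthogonal projections of the outputs onto $W$ are continuous sections, so they fail to span some fibre. That fibre contains a unit vector $\phi$ orthogonal to $\widetilde W$. Complete $\phi$ to an orthonormal basis of $W$ to bound $\mathcal L$, and use $a(\phi,\phi)\le\lambda_L$ to bound $C_P$. □

An $L$-sheeted covering $\pi:Y\to X$ has a **permutation bundle** $\xi(\pi)$, with fibres $\mathbb R^{\pi^{-1}(x)}$. We call distinct points of one fibre **siblings**.

Let $\mathrm{Conf}_L$ be the space of $L$-point subsets of $\mathbb R^3$. Let $\xi_L$ be the permutation bundle whose fibre consists of the functions on such a subset, and define
$$\nu(L)=\operatorname{gen}\xi_L .$$
A continuous map $Y\to\mathbb R^3$ that separates siblings gives a map $X\to\mathrm{Conf}_L$ pulling $\xi_L$ back to $\xi(\pi)$. The space $\mathrm{Conf}_L$ has the homotopy type of a finite complex of dimension $2L-2$ [Blagojević and Ziegler, 2014, Theorem 3.13].

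The next lemma uses standard arguments from the theory of $k$-regular maps [Cohen and Handel, 1978].

**Lemma 3.2** (counting generators).

*(i) Let $H_i$ be the tautological line bundle of the $i$-th factor of $(\mathbb{RP}^{k-1})^m$. Then $\operatorname{gen}(\mathbb R^{L-m}\oplus H_1\oplus\dots\oplus H_m)\ge L+m(k-1)$.*

*(ii) We have $L+2\lfloor L/2\rfloor\le\nu(L)\le3L-2$. Moreover, $\nu(2)=4$ and $\nu(3)=5$.*

*Proof.* (i) If the bundle embeds in $\mathbb R^M$, its inverse total Stiefel–Whitney class vanishes above degree $M-L$. With $x_i=w_1(H_i)$, this class is $\prod_i(1+x_i+\dots+x_i^{k-1})$. It is nonzero in degree $m(k-1)$.

(ii) Place antipodal pairs on $m=\lfloor L/2\rfloor$ disjoint spheres, and add a fixed point if $L$ is odd. Each pair contributes $\mathbb R\oplus H_i$, so (i) applies with $k=3$.

A rank-$L$ bundle over an $n$-dimensional complex embeds in $\mathbb R^{L+n}$, because the space of $L$-frames in $\mathbb R^{L+n}$ is $(n-1)$-connected. Take $n=2L-2$.

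Finally, $1,x_1,x_2,x_3,|x|^2$ span the functions on any three points of $\mathbb R^3$, since three points on a paraboloid are never collinear. □

## 4 Theoretical Guarantees

**Theorem 4.1** (two dimensions). *Let $d=2$.*

*(i) If $R\ge CL^8$, then $M^*\le\nu(L)\le3L-2$.*

*(ii) If $h\le cL^{-1/2}$, then $M^*\ge L+2\lfloor L/2\rfloor$ for every $R\ge1$.*

*(iii) There is $h_0(L)>0$ such that $M^*\ge\nu(L)$ for all $h\le h_0(L)$ and $R\ge1$.*

*In particular, for $R\ge CL^8$ and $h\le h_0(L)$,*
$$\boxed{M^*=\nu(L).}$$

**Theorem 4.2** (three dimensions). *Let $d=3$ and $h\le cL^{-1/3}$. For every $R\ge1$,*
$$cL^{1/3}h^{-2}\le M^*\le CL^{4/3}h^{-2}.$$
*If $R\ge CL^8$, then*
$$\boxed{M^*\asymp L^{1/3}h^{-2}.}$$

The lower bounds are proved in Appendix A, using only coefficients with $1\le\kappa\le CRh^{-3d}$. The upper bounds are proved in Appendix B.

The planar proof has two directions. From any coefficient with a large gap, we extract $L$ disjoint connected clusters. Each receives a point in its filled-in shape and a height that records enclosure, which gives $L$ distinct points of $\mathbb R^3$. Conversely, we turn points of $\mathbb R^3$ into perforated discs, using the third coordinate as a logarithmic radius. In three dimensions, two inclusions can interpenetrate along an expander graph, and the obstruction grows with the mesh.

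**Remark 4.3** (consequences for learned GMsFEM). Rudikov et al. [2026] use $L=4$ and $L=8$. On a fine planar mesh, uniform accuracy over $\mathcal K_R$ requires at least $8$ and $16$ channels, respectively. For $R\ge CL^8$, $10$ and $22$ suffice. With $L$ channels, the loss in their Theorem 6.1 cannot be uniformly less than one, whatever gap is assumed. Extra channels need not enlarge the coarse system: when $\widetilde W\supset W$, a Rayleigh–Ritz step returns $W$ exactly.

## 5 Conclusion

Under a large gap and on fine meshes, continuity multiplies the number of outputs in the plane by a factor between $2-1/L$ and $3$. In three dimensions, no mesh-independent number of outputs suffices, even for two eigenvectors.

We have not determined $\nu(L)$ for $L\ge4$, and our planar upper bound requires the large gap. The upper bounds establish existence and say nothing about training cost. The lower bounds do not exclude small average loss on a given distribution. They also do not bound the global Galerkin error, to which overlapping local domains contribute.

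Randomization avoids the obstruction. As in randomized range finding [Halko et al., 2011], the projections of $L$ Gaussian vectors onto $W(\kappa)$ are continuous in $\kappa$, and span $W(\kappa)$ almost surely for each fixed $\kappa$.

## A Proofs of the Lower Bounds

### A.1 From inclusions to coefficients

Let $\pi:Y\to X$ be an $L$-sheeted covering of a finite simplicial complex. An **inclusion family** is a closed set $Z\subset Y\times\overline\omega$ whose slices $Z_y$ are nonempty, connected, and disjoint for siblings. Its **separation** is the minimum distance between sibling slices, which is positive by compactness.

**Lemma A.1** (realization). *Suppose that an inclusion family has separation greater than $2h$, and let $\eta\ge CRh^{-3d}$. There is a continuous map $x\mapsto\kappa_x\in\mathcal K_R$, with $1\le\kappa_x\le1+\eta$, that pulls $W$ back to $\xi(\pi)$. In particular, $M^*\ge\operatorname{gen}\xi(\pi)$.*

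*Proof.* Give $Y$ its path metric, with different components at infinite distance. For a closed element $T$, the set $Y_T=\{y:Z_y\cap T\ne\emptyset\}$ is closed. For small $r>0$, put
$$g_y(T)=\big(1-\operatorname{dist}(y,Y_T)/r\big)_+,\qquad \kappa_x=1+\eta\sum_{y\in\pi^{-1}(x)}g_y .$$

For $0<t\le1$, the elements with $g_y\ge t$ are exactly those meeting the union of the slices over the closed ball of radius $(1-t)r$ about $y$. This union is connected, because the part of $Z$ over the ball is compact and has connected fibres over a connected base. Any two such elements are therefore joined by a chain of such elements, with consecutive ones sharing a node.

By compactness, for small $r$ the unions belonging to siblings remain more than $2h$ apart. The supports of sibling functions $g_y$ then share no node. Choose an element $T_y$ on which $g_y=1$, and a node $p_y\in T_y$.

*Small eigenvalues.* Let $v$ equal $b_y$ at the nodes of $\operatorname{supp}g_y$, for each $y$ over $x$, and zero at all other nodes. Then $\nabla v=0$ wherever $\kappa_x\neq1$. Hence $a(v,v)\le Ch^{-2}\max b_y^2$, while $s(v,v)\ge c\eta h^d\max b_y^2$. The min–max principle gives
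$$\lambda_L\le C\eta^{-1}h^{-d-2}.\tag{1}$$

*The gap.* Put $F_y(v)=\int_\omega g_yv\,dx$, and suppose that $F_y(v)=0$ for all $y$ over $x$. An element $T$ in the support of $g_y$ is joined to $T_y$ by a chain of at most $Ch^{-d}$ distinct elements on which $\kappa_x\ge\kappa_x|_T$. Cauchy–Schwarz along this chain gives
$$\kappa_x|_T\,\sup_T|v-v(p_y)|^2\le Ch^{2-2d}a(v,v).$$
The $g_y$-weighted mean of $v$ is zero, so $\int g_yv^2\le\int g_y|v-v(p_y)|^2$. Summing over $y$ gives $\int(\kappa_x-1)v^2\le Ch^{2-2d}a(v,v)$.

The function $v$ also vanishes somewhere, and $\kappa_x\ge1$. The same chain estimate thus bounds $\int v^2$, and
$$s(v,v)\le Ch^{2-2d}a(v,v).\tag{2}$$
Inequality (2) holds on a subspace of codimension at most $L$, so $\lambda_{L+1}\ge ch^{2d-2}$. Together with (1), this gives $\kappa_x\in\mathcal K_R$. It also shows that $v\mapsto(F_y(v))_y$ is injective on $W(\kappa_x)$. This map is continuous in $x$ and is the required isomorphism. □

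### A.2 Two dimensions

**Lemma A.2** (scale as a third coordinate). *If a continuous map $(z,t):Y\to\mathbb R^2\times\mathbb R$ separates siblings, then $\pi$ has an inclusion family in the unit square.*

*Proof.* Rescale and translate so that $z\in[\frac14,\frac34]^2$ and $t\ge1$. By compactness, there is $b>0$ such that siblings differ by at least $b$ in $z$ or in $t$. Put $\delta=1/(100L)$ and $r_y=e^{-Kt(y)}$. Take $K$ so large that $r_y<\min(b/2,1/4)$ and $e^{-Kb}<\delta$.

Start with the closed disc of radius $r_y$ about $z(y)$. For each sibling $y'$ with $r_{y'}<\delta r_y$, remove the open disc of radius $2r_{y'}$ about $z(y')$. Call the result $D_y$. The set $\{(y,p):p\in D_y\}$ is closed, because removal is an open condition.

Sibling sets are disjoint. If their centres are at least $b$ apart, their discs are disjoint. Otherwise their heights differ by at least $b$, and the smaller disc has been removed from the larger.

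Call a circle about $z(y)$ *good* if its radius lies in $[r_y/2,r_y]$ and it is contained in $D_y$. The holes exclude radii of total length at most $4L\delta r_y<r_y/2$, so good circles exist. The holes meeting this annulus subtend a total angle of at most $10L\delta<2\pi$. Some radial segment therefore crosses the annulus within $D_y$, and all good circles lie in one component. Let $Z_y$ be that component.

If $y_n\to y$, any Hausdorff limit of the $Z_{y_n}$ is connected, lies in $D_y$, and contains a good circle. It therefore lies in $Z_y$. Thus $Z$ is closed. □

**Proof of Theorem 4.1(iii).** Choose a homotopy equivalence $X\to\mathrm{Conf}_L$ from a finite simplicial complex, and pull back the tautological covering. Its permutation bundle needs $\nu(L)$ generators. Lemma A.2 supplies an inclusion family. Take $h_0(L)$ to be a third of its separation and apply Lemma A.1. □

**Proof of Theorem 4.1(ii).** Apply Lemma A.2 to $S^2\to\mathbb{RP}^2$, with $S^2\subset\mathbb R^3$. The resulting family has an absolute positive separation.

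Choose $\lceil L/2\rceil$ squares of side $\ell\asymp L^{-1/2}$ at mutual distance at least $\ell$. Put independently parametrized, rescaled copies of the family in $m=\lfloor L/2\rfloor$ of them. If $L$ is odd, put a fixed point in the remaining square. The separation exceeds $2h$ when $h\le cL^{-1/2}$. The permutation bundle is that of Lemma 3.2(i) with $k=3$, so Lemma A.1 gives the claim. □

### A.3 Three dimensions

We use the **Kolmogorov–Barzdin theorem** [Gromov and Guth, 2012, Theorem 1]. A graph with $n$ vertices and degree at most $D$ embeds in a ball of radius $C(D)\sqrt n$ in $\mathbb R^3$, so that any two of its vertices or edges with no common vertex are at distance at least one.

The next construction is related to the subspaces with connected positive supports of van der Holst et al. [1995]. Here only a large component is required.

**Lemma A.3** (interpenetrating inclusions). *If $\ell\ge Ch$, a cube of side $\ell$ contains an inclusion family for $S^{k-1}\to\mathbb{RP}^{k-1}$ with separation at least $3h$ and $k-1\ge c(\ell/h)^2$.*

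*Proof.* On $n$ vertices, join each $v$ to its images under $100$ independent random permutations. Discard loops and repeated edges. Two given disjoint sets of size at least $n/9$ have no edge between them with probability at most $(8/9)^{100n/9}<3^{-n}$. There are at most $3^n$ such pairs. Hence some graph of degree at most $200$ joins every such pair.

In this graph, every set of at least $n/3$ vertices induces exactly one *large* component, meaning one of size at least $n/9$. Two large components would be joined by an edge. If there were none, we could collect components until their total size first reached $n/9$. More than $n/9$ vertices would remain, with no edge to the collection.

Next, for $n\ge Ck$ there are points $q_1,\dots,q_n\in S^{k-1}$ such that every open hemisphere contains at least $n/3$ of them. Indeed, open hemispheres have VC dimension $k$. For independent uniform points, the inequality of Vapnik and Chervonenkis [1971] bounds the failure probability by $8(en/k)^ke^{-n/1152}<1$.

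By compactness, there is $\delta>0$ such that
$$S_\theta=\{v:\langle\theta,q_v\rangle\ge\delta\}$$
has at least $n/3$ elements for every $\theta\in S^{k-1}$.

Take $n\asymp(\ell/h)^2$ and $k\asymp n$ with suitably small constants. Embed the graph in the cube by the Kolmogorov–Barzdin theorem, scaled by $3h$. Let $Z_\theta$ be the image of the large component of $S_\theta$. For $\theta'$ near $\theta$, we have $S_{\theta'}\subset S_\theta$ and hence $Z_{\theta'}\subset Z_\theta$. Thus $Z$ is closed. Since $S_\theta\cap S_{-\theta}=\emptyset$, the separation is at least $3h$. □

**Proof of the lower bound in Theorem 4.2.** Choose $\lceil L/2\rceil$ cubes of side $\ell\asymp L^{-1/3}$ at mutual distance at least $\ell$. Put independently parametrized copies of the family in $m=\lfloor L/2\rfloor$ of them, and add a fixed point if $L$ is odd. Lemmas A.1 and 3.2(i) give
$$M^*\ge L+m(k-1)\ge cL(\ell/h)^2\ge cL^{1/3}h^{-2}.\qquad\square$$

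## B Proofs of the Upper Bounds

### B.1 Setup

Give each mesh edge $e$ the weight $w_e=\sum_{T\supset e}\kappa|_T$, and put
$$\mathcal E(v)=\sum_{e=\{p,q\}}w_e\big(v(p)-v(q)\big)^2,\qquad\|v\|^2=\sum_p\Big(\sum_{e\ni p}w_e\Big)v(p)^2 .$$
Elementwise norm equivalence gives $a(v,v)\asymp h^{d-2}\mathcal E(v)$ and $s(v,v)\asymp h^d\|v\|^2$, uniformly in $\kappa$. The eigenvalues $\mu_k$ of $\mathcal E$ relative to $\|\cdot\|^2$ therefore satisfy $\mu_k\asymp h^2\lambda_k$.

In this appendix, supports are sets of nodes, connectedness refers to the mesh graph, and positive parts are taken at the nodes. An edge meets at most two disjoint supports. Hence disjointly supported functions satisfy
$$\mathcal E\Big(\sum_ib_iv_i\Big)\le2\sum_ib_i^2\,\mathcal E(v_i).\tag{3}$$

We use the **higher-order Cheeger theorem** of Lee et al. [2014, Theorem 1.5]. On every finite weighted graph there are $L$ nonzero, disjointly supported functions with $\mathcal E(f_i)\le C_0L^6\mu_L\|f_i\|^2$, where $C_0$ is absolute. Taking absolute values makes them nonnegative.

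### B.2 Continuous clusters

**Proposition B.1** (cluster covering). *If $R\ge CL^8$, there is an $L$-sheeted covering $\pi:Y\to\mathcal K_R$ with $W\cong\xi(\pi)$. Moreover, there are nonempty connected sets $A_y\subset\mathcal N$ with these properties:*

*(i) Siblings have disjoint sets.*

*(ii) For every $y$, we have $A_y\subset A_{y'}$ for all $y'$ near $y$.*

*(iii) There are weights $\beta_y(B)\ge0$, indexed by the nonempty connected node sets $B$, that are continuous in $y$ and sum to one. The sets of positive weight form a chain of subsets of $A_y$.*

*Proof.* Put $\varepsilon=c_0/L^2$, where $c_0\le1/64$ is a small constant depending on $\gamma$. For $R\ge CL^8$, the Cheeger functions satisfy $\mathcal E(f_i)<\frac12\varepsilon\mu_{L+1}\|f_i\|^2$. This strict inequality persists under small changes of $\kappa$.

We obtain a locally finite open cover $\{U_\alpha\}$ of $\mathcal K_R$. On each $U_\alpha$ there are continuous, nonnegative, disjointly supported unit vectors $f_1^\alpha,\dots,f_L^\alpha$, each with energy at most $\frac12\varepsilon\mu_{L+1}$.

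*Step 1: matching the local families.* By (3), every unit vector in $\operatorname{span}\{f_i^\alpha\}$ is within $\sqrt\varepsilon$ of the span of the first $L$ graph eigenvectors. The dimensions agree, so the two orthogonal projectors differ by at most $\sqrt\varepsilon$ in norm. On $U_\alpha\cap U_{\alpha'}$, the projectors of the two families thus differ by at most $2\sqrt\varepsilon$.

The matrix $\Gamma_{ij}=\langle f_i^\alpha,f_j^{\alpha'}\rangle$ consequently has nonnegative entries and satisfies
$$\|I-\Gamma\Gamma^\top\|\le4\varepsilon,\qquad\|I-\Gamma^\top\Gamma\|\le4\varepsilon .$$
Let $\Gamma_{ij}$ be the largest entry in row $i$. Then $\Gamma_{ij}^2\ge1/(2L)$. For $k\ne j$, nonnegativity gives $\Gamma_{ij}\Gamma_{ik}\le(\Gamma^\top\Gamma)_{jk}\le4\varepsilon$. Hence
$$\sum_{k\ne j}\Gamma_{ik}^2\le32L^2\varepsilon^2\le4\varepsilon .$$
It follows that $\Gamma_{ij}\ge\Gamma_{ij}^2\ge1-8\varepsilon$, so $\|f_i^\alpha-f_j^{\alpha'}\|\le4\sqrt\varepsilon$.

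Distinct members of one family are at distance $\sqrt2>12\sqrt\varepsilon$. These matchings are therefore unique, bijective, locally constant, and compatible on triple overlaps. They define the covering $\pi$. We write $f_y^\alpha$ for the function indexed by the sheet $y$.

*Step 2: gluing.* With a partition of unity $\rho_\alpha$, put
$$\bar f_y=\sum_\alpha\rho_\alpha f_y^\alpha,\qquad u_y=\Big(\bar f_y-\sum_{y'\text{ sibling of }y}\bar f_{y'}\Big)_+ .$$
The $u_y$ are continuous in $y$, and siblings have disjoint supports. The second formula, applied to one local family, returns that family. Hence $\|u_y-f_y^\alpha\|\le4L\sqrt\varepsilon\le\frac12$.

The triangle inequality for $\mathcal E^{1/2}$ and truncation give $\mathcal E(u_y)\le\frac12L^2\varepsilon\mu_{L+1}$. Therefore
$$\mathcal E(u_y)\le2c_0\mu_{L+1}\|u_y\|^2.\tag{4}$$
By (3) and the norm equivalences, $a(v,v)\le Cc_0\lambda_{L+1}s(v,v)$ on the span of the $u_y$ over one coefficient. Choose $c_0$ so that $Cc_0<1$. No nonzero vector in this span is then $s$-orthogonal to $W$. Projection onto $W$ gives $\xi(\pi)\cong W$.

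*Step 3: a dominant component.* Put $m_y(B)=\|u_y1_B\|^2/\|u_y\|^2$. We claim that some component $A_y$ of $\operatorname{supp}u_y$ has $m_y(A_y)>\frac12$.

Otherwise, the components split into two groups, each with $m_y\ge\frac14$. No edge joins the groups, so each restriction of $u_y$ has energy at most $\mathcal E(u_y)$. With the siblings, this gives $L+1$ disjointly supported functions whose Rayleigh quotients are at most $8c_0\mu_{L+1}$, by (4). Then (3) gives $\mu_{L+1}\le16c_0\mu_{L+1}$, a contradiction.

The component $A_y$ is unique, and (i) holds. For $y'$ near $y$, the function $u_{y'}$ is positive on $A_y$ and $m_{y'}(A_y)>\frac12$. This proves (ii).

*Step 4: weights.* Let $\partial B$ be the set of nodes outside $B$ that are adjacent to it. With $\max_\emptyset=0$, put
$$\widetilde\beta_y(B)=\big(m_y(B)-\tfrac12\big)_+\Big(\min_Bu_y-\max_{\partial B}u_y\Big)_+ .$$
This is continuous in $y$ and positive for $B=A_y$. A set of positive weight is a component of $\{u_y>t\}$ for some $t\ge0$, and it has $m_y(B)>\frac12$. Any two such sets intersect and are therefore nested. All of them lie in $A_y$. Normalizing the weights proves (iii). □

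### B.3 Two dimensions

**Proof of Theorem 4.1(i).** It suffices to construct a continuous map $(z,t):Y\to\mathbb R^3$ that separates siblings. Then $W$ is a pullback of $\xi_L$.

For a connected node set $B$, let $|B|$ be its induced subgraph, drawn in the plane. Let $\widehat B$ be the union of $|B|$ and its bounded complementary components. This is a connected compact planar polyhedron with connected complement, so it is contractible. If $B\subset B'$, then $\widehat B\subset\widehat{B'}$.

For siblings, write $y'\prec y$ if $|A_{y'}|\subset\widehat A_y$. In that case $\widehat A_{y'}$ lies in the interior of $\widehat A_y$ and has smaller area. Since $|A_y|$ and $|A_{y'}|$ are disjoint and connected, exactly one of the following holds:
$$y'\prec y,\qquad y\prec y',\qquad\widehat A_y\cap\widehat A_{y'}=\emptyset .$$
The relation $y'\prec y$ persists under small changes of $\kappa$. Indeed, by Proposition B.1(ii), the new $|A_{y'}|$ still meets the new $\widehat A_y$. It is connected and avoids the new $|A_y|$, so it lies inside $\widehat A_y$.

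*Position.* Let $\Delta$ be the simplicial complex of chains of nonempty connected node sets. There is a continuous $\zeta:\Delta\to\mathbb R^2$ that maps each simplex $B_0\subset\dots\subset B_r$ into $\widehat B_r$. To construct it, proceed by induction on dimension. The boundary of each simplex already maps into the contractible set $\widehat B_r$, so the map extends.

The weights $\beta_y$ are barycentric coordinates of a point of $\Delta$. Thus $z(y)=\zeta(\beta_y)$ is continuous and lies in $\widehat A_y$. In particular, siblings with equal $z$ are comparable under $\prec$.

*Height.* We seek a continuous $t:Y\to\mathbb R$ such that
$$t(y')<t(y)\quad\text{whenever }z(y')=z(y)\text{ and }y'\prec y.\tag{5}$$
Fix $\kappa_0$. Take an evenly covered neighbourhood in which unequal positions at $\kappa_0$ stay unequal and all relations $\prec$ at $\kappa_0$ persist. On each sheet, let $t$ be the area of $\widehat A_y$ at $\kappa_0$.

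If two positions coincide somewhere in this neighbourhood, they coincide at $\kappa_0$. The two sheets are then comparable at $\kappa_0$ and keep the same order, so (5) holds locally. Condition (5) is preserved by convex combinations. A partition of unity on $\mathcal K_R$ therefore gives a global $t$, and $(z,t)$ separates siblings. □

### B.4 Three dimensions

We use nested dissection [George, 1973]. Choose $J$ with $h\le2^{-J}<2h$. For each $0\le j\le J$, partition $\overline\omega$ into dyadic cubes of level $j$, assigning common faces consistently across levels.

The **level of a node** is the first $j<J$ for which it lies within $h$ of a midplane of its level-$j$ cube. If there is no such $j$, its level is $J$. Let $S_Q$ be the set of level-$j$ nodes in a level-$j$ cube $Q$. Quasi-uniformity gives $\#S_Q\le C4^{-j}h^{-2}$.

Any $L$ cubes of level $j$ thus contain at most $M_j$ nodes of level $j$, where
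$$M_j=\big\lceil C\min(8^j,L)\,4^{-j}h^{-2}\big\rceil,\qquad \overline M:=\sum_{j\le J}M_j\le CL^{1/3}h^{-2}.\tag{6}$$

We need two elementary facts.

**(a)** No edge joins nodes of level at least $j$ in different level-$j$ cubes. Such an edge would meet a midplane of the smallest dyadic cube containing both endpoints. Both endpoints would then have level less than $j$.

**(b)** For every $n$, there is a linear map $\mathbb R^{\mathcal N}\to\mathbb R^n$ that annihilates no nonzero vector with at most $n$ nonzero entries. A Vandermonde matrix has this property.

**Proof of the upper bound in Theorem 4.2 for $R\ge CL^8$.** For each nonempty connected node set $B$, fix a node $p(B)\in B$ of minimal level. By (a), $B$ lies in one cube $Q(B)$ of that level, and $p(B)\in S_{Q(B)}$. Using Proposition B.1, put
$$e_y=\sum_B\beta_y(B)\,\delta_{p(B)}\in\mathbb R^{\mathcal N}.$$
These vectors are continuous in $y$, nonzero, and supported in $A_y$. Sibling vectors are therefore linearly independent.

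The sets of positive weight form a chain, so their cubes $Q(B)$ have a common point. Thus each $e_y$ uses at most one set $S_Q$ at each level. By (6), a linear combination of the $L$ sibling vectors has at most $\overline M$ nonzero entries. Fact (b) now embeds $\xi(\pi)\cong W$ in $\mathbb R^{\overline M}$. □

**Proof of the upper bound in Theorem 4.2 for all $R\ge1$.** Define $\Phi:V^h\to\mathbb R^{\overline M}$ by applying (b), with $n=M_j$, to the values at level-$j$ nodes, separately for each $j$. We claim that $\Phi$ annihilates no eigenvector $\phi$ with eigenvalue $\lambda\le\lambda_L$.

Let $j$ be the lowest level on which $\phi$ is nonzero. Let $\phi_Q$ be its nodal restrictions to the level-$j$ cubes. By (a), these are orthogonal for both $a$ and $s$. Testing the eigenvalue equation with $\phi_Q$ gives $a(\phi_Q,\phi_Q)=\lambda s(\phi_Q,\phi_Q)$. Since $\lambda<\lambda_{L+1}$, at most $L$ of them are nonzero. Hence $\phi$ has between one and $M_j$ nonzero values at level $j$, and $\Phi\phi\ne0$.

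We finish with the observability argument of Hautus [1969]. Define $\mathcal A$ by $s(\mathcal Av,w)=a(v,w)$, and consider
$$v\mapsto\big(\Phi v,\ \Phi\mathcal Av,\ \dots,\ \Phi\mathcal A^{L-1}v\big).$$
This map is continuous in $\kappa$. Its kernel in $W$ is $\mathcal A$-invariant by Cayley–Hamilton. If that kernel were nonzero, it would contain an eigenvector annihilated by $\Phi$, contrary to the claim. Thus $W$ embeds in $\mathbb R^{L\overline M}$, and $M^*\le CL^{4/3}h^{-2}$. □
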